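# How Far Can OpBoost Be Improved? The Exact Asymptotic Error of Scoring Vertical Federated Trees at Small Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

OpBoost, by Li et al., trains boosted trees on vertically partitioned data. Each feature holder desensitizes its data once, one value at a time. We ask how much can be gained by dropping both restrictions while keeping pure, information-theoretic, distance-based differential privacy of the transcript.

We study the estimation of a depth-$L$ tree's correlation with the labels, from $n$ samples split among a label holder and at least $L$ feature holders. Suppose every finite privacy budget is below a small absolute constant, which we do not compute. Then, for every fixed $L$, the minimax mean squared error is $(1+o(1))/(np)$. Here $p$ is the probability that at most one of $L+1$ independent events occurs, where the event for a user with budget $\epsilon_j$ has probability $\operatorname{sech}^2(\epsilon_j/2)$. Two rounds attain this error, and no number of rounds improves the constant.

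For general budgets, the formula is correct within a factor $1+\min\{1,\sqrt{\epsilon_{\max}}\}$, where $\epsilon_{\max}$ is the largest finite budget. The lower bound also limits the accuracy of any trained classifier.

## 1 Introduction

In vertical federated learning, several users hold different features of the same samples, and one user holds the labels. FederBoost [2] and OpBoost [1] avoid cryptography by sending randomized features to the label holder, who trains alone. OpBoost improves accuracy by using distance-based local differential privacy (dLDP), and it analyzes three desensitization algorithms. It leaves open how much better another protocol with the same guarantee could be.

**Observation.** A feature holder owns an entire column. It could release noisy statistics of many samples, choose them in response to other users, and revisit the same samples for many rounds. Lower bounds for value-by-value randomization do not cover such protocols.

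Moreover, one path of a tree can involve $L$ feature holders as well as the labels. The classical two-party argument [5] shows that an inner product stays uncertain after *every* transcript. With three or more users, the sharp variance bound fails for individual transcripts (Section 5.2), so a proof has to use more than the final posterior of one transcript.

**Contribution.** Our results are as follows.

***A two-round protocol:*** Every user publishes randomized threshold bits and then noisy corrections for its own randomization. The transcript scores each depth-$L$ tree with mean squared error at most $(1+o(1))/(np)$.

***A matching lower bound for any number of users:*** With at least $L$ feature holders and sufficiently small budgets, no interactive protocol has a better leading constant. The threshold on the budgets does not depend on $L$. For all other budgets, the possible improvement is at most a factor of two.

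***A limit on training:*** For every sample size and all budgets, we bound from below the excess error of any trained classifier over the best depth-$L$ tree.

## 2 Preliminaries

### 2.1 Distance-Based Differential Privacy

In a *protocol*, users broadcast finitely many messages. The transcript so far determines the next speaker. A message may depend on that transcript, the speaker's data, its private coins and public coins. Public coins are part of the transcript.

**Definition 1** (after [3]). A protocol gives user $j$ *budget* $\epsilon_j$ if changing one of its feature values by $1$, or flipping one of its labels, changes the probability of every set of transcripts by a factor of at most $e^{\epsilon_j}$. This must hold for all values of the remaining data.

Applying an $\epsilon_j$-dLDP algorithm independently to each value satisfies this definition. We write

$$\kappa_j=\tanh(\epsilon_j/2),\qquad q_j=\kappa_j^{-2}-1=1/\sinh^2(\epsilon_j/2).$$

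Unprotected data have $\epsilon_j=\infty$, $\kappa_j=1$ and $q_j=0$.

### 2.2 Trees and Edges

Features take values in $\{1,\dots,K\}$ with $K\ge2$, and labels take values $\pm1$. A *depth-$L$ tree* $h$ makes at most $L$ threshold tests on each path and has leaf values in $[-1,1]$. Its *edge* under a distribution $P$ is $\mathbb E_P[y\,h(x)]$.

For a $\pm1$-valued tree, the edge is one minus twice the classification error. For the indicator of a node, it is proportional to that node's expected gradient sum when boosting starts from the zero prediction with squared or logistic loss.

## 3 System Overview

**Party A** is user $0$. It holds the labels and has budget $\epsilon_0\in(0,\infty]$. Its final output may use the transcript and its own labels, with no further privacy constraint.

**Party B** consists of at least $L$ users. Each holds at least one feature and has budget $\epsilon\in(0,\infty)$. We set $\epsilon_1=\dots=\epsilon_L=\epsilon$, and write $\kappa,q$ for the corresponding parameters.

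The $n$ samples are independent draws from an unknown $P$. Let $\mathcal R_n$ be the infimum, over protocols, of the worst mean squared error of Party A's edge estimate over all $P$ and all depth-$L$ trees. Define

$$p=\Big(1+\sum_{j=0}^L q_j\Big)\prod_{j=0}^L\kappa_j^2,
\qquad
\bar p=\Big(1+\sum_{j=0}^L \chi(\epsilon_j)\,q_j\Big)\prod_{j=0}^L\kappa_j^2,$$

where

$$\chi(\epsilon)=\begin{cases}1,&\epsilon\le\epsilon_*,\\ 1+\min\{1,\sqrt\epsilon\},&\epsilon>\epsilon_*.\end{cases}$$

The absolute constant $\epsilon_*>0$ is fixed in Appendix A.3.

**Theorem 1.** With all other parameters fixed,

$$\frac1{\bar p}\le\liminf_{n\to\infty} n\mathcal R_n\le\limsup_{n\to\infty} n\mathcal R_n\le\frac1p.$$

If every finite budget is at most $\epsilon_*$, then $n\mathcal R_n\to1/p$. For all budgets, $\bar p\le2p$.

*Proof.* Combine Theorems 2 and 5 below. ∎

## 4 Proposed Algorithm

Encode a sample by its label and the $\pm1$ outcomes of all threshold tests. Call these bits $\xi_b$. For a tree $h$, the function $y\,h(x)$ is a multilinear polynomial $H(\xi)$ of degree at most $L+1$.

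In the algorithm, the parameters $\kappa_j,q_j$ are evaluated at the reduced budgets $(1-n^{-1/4})\epsilon_j$. Each bit $b$ inherits the parameters of its owner. Put $Q=\sum_{j=0}^Lq_j$ and $w_b=(1+q_b)/(1+Q)$.

**Algorithm 1 (Randomize and correct).**

1. For each sample $t$ and bit $b$, the owner independently publishes $\hat\xi_{t,b}\in\{\pm1/\kappa_b\}$ with mean $\xi_{t,b}$.
2. For each set $J$ of at most $L+1$ bits and each $b\in J$, the owner of $b$ publishes
$$\sum_t(\hat\xi_{t,b}-\xi_{t,b})\prod_{b'\in J\setminus\{b\}}\hat\xi_{t,b'}.$$
It protects the vector of all its sums by the Laplace mechanism, using its remaining budget $n^{-1/4}\epsilon_j$.
3. To score $h$, Party A combines these noisy sums linearly to estimate the sample average of
$$T=H(\hat\xi)-\sum_b w_b\,(\hat\xi_b-\xi_b)\,\partial_bH(\hat\xi).$$

Step 1 is the encoding of Xiang et al. [4]. Step 2 extends the familiar two-party protocol in which one user computes on the other's randomized responses [5, 6].

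**Theorem 2.** Algorithm 1 satisfies Definition 1. Its estimates are unbiased, with variance at most $(1+o(1))/(np)$ uniformly over $P$ and depth-$L$ trees.

*Proof.* See Appendix A.1.

## 5 Theoretical Analysis

### 5.1 The Posterior of One User

Give a user uniformly random bits $X\in\{\pm1\}^n$. After any transcript, privacy implies

$$\big|\mathbb E[X_t\mid X_{-t}]\big|\le\kappa\quad\text{for every }t. \tag{1}$$

For any distribution satisfying (1), put

$$\alpha=\mathbb EX,\qquad R=\kappa^{-2}\,\mathbb E[XX^\top]-qI.$$

The matrix $R$ has unit diagonal. After randomized response it equals $\kappa^{-2}\alpha\alpha^\top$, but in general it need not be positive semidefinite. The next lemma controls the discrepancy row by row.

**Lemma 3.** For a user with budget $\epsilon\in(0,\infty]$, condition (1) implies that $R=G+W$ for symmetric matrices satisfying

$$G\succeq\kappa^{-2}\alpha\alpha^\top,\qquad W\succeq-qI,\qquad \sum_sW_{st}^2\le2\chi(\epsilon)\,q\,W_{tt}\quad\text{for all }t.$$

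Moreover, $0\le G_{tt}\le1$.

*Proof.* See Appendices A.2 and A.3.

Cauchy–Schwarz gives the last inequality with $\chi=2$. The sharp constant uses the fact that the error in predicting a sign always points toward zero, so only half of a nearly symmetric noise can correlate with it.

### 5.2 Any Number of Users

**Theorem 4.** Let users $0,\dots,L$ hold independent uniform vectors $X^j\in\{\pm1\}^n$, with arbitrary budgets $\epsilon_j\in(0,\infty]$. Let $S=\sum_t\prod_jX^j_t$. The transcript $\tau$ of any protocol satisfies

$$\mathbb E\Big[\big(\mathbb E[S\mid\tau,X^0]\big)^2\Big]\le n\bar p.$$

*Proof.* See Appendix A.4.

In particular, $\mathbb E\operatorname{Var}(S\mid\tau)\ge n(1-\bar p)$. The expectation cannot be removed. Take $n$ even, pair the samples, and let each user apply randomized response to the product of its two bits in every pair. Some transcript then has

$$\operatorname{Var}(S\mid\tau)=n\Big(1-\prod_j\kappa_j\Big).$$

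For three or more users with a small common budget, $\prod_j\kappa_j$ is much larger than $\bar p$.

### 5.3 Lower Bounds for Scoring and Training

Let one feature of each of $L$ users take values in $\{1,2\}$, identified with $\{\pm1\}$. Keep all other features constant. The product $h^\oplus$ of these $L$ bits is a depth-$L$ tree. For $\rho\in[-1,1]$, let $P_\rho$ make the bits uniform and give the label conditional mean $\rho h^\oplus(x)$. The edge of $h^\oplus$ is then $\rho$.

**Theorem 5.** Put $\bar n=n\bar p$. For every $n$ and every protocol:

1. Any estimate of $\rho$ has mean squared error at least $(1+\bar n^{1/4})^{-4}$ under some $P_\rho$.
2. Under some $P_\rho$, the expected error of Party A's output classifier exceeds that of the best depth-$L$ tree by at least $\frac14\min\{1,1/(4\sqrt{\bar n})\}$.
3. Under $P_1$ or $P_{-1}$, where a depth-$L$ tree is perfect, that classifier has expected error at least $\frac12-\sqrt{\bar n}$.

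*Proof.* See Appendix A.5.

## 6 Discussion

### 6.1 Consequences for OpBoost

The lower bound only needs privacy between two adjacent values of each feature. It therefore applies to all three algorithms of [1]. One may use budget $\epsilon$ for Global-map, $\epsilon_{prt}+\theta\epsilon_{ner}$ for Adj-map, and $\epsilon_{ner}$ for Local-map with partition length $\theta\ge2$.

In OpBoost, Party A's view can be simulated from its labels and the desensitized columns, with Party A sending nothing. For such protocols we may let $\epsilon_0\to0$, and then $\bar p\to\kappa^{2L}$ for every feature budget. Step 1 alone, with the estimate $y\,h(\hat\xi)$, attains this limit.

Letting Party A speak multiplies the effective sample size by $p/\kappa^{2L}=1+L\kappa_0^2q$. Table 1 evaluates this gain at the depth and two of the budgets used in [1].

| Labels | $\epsilon=0.08$: attained | Upper limit | $\epsilon=1.28$: attained | Upper limit |
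|---|---|---|---|---|
| Party A silent | 1 | 1 | 1 | 1 |
| $\epsilon_0=\epsilon$ | 3.99 | 5.13 | 3.04 | 5.77 |
| Public | 1875 | 2406 | 7.40 | 13.81 |

*Table 1: The ratios $p/\kappa^{2L}$ and $\bar p/\kappa^{2L}$ for $L=3$.*

For a finite-sample example, take $L=3$, all budgets equal to $0.08$, and $n=293{,}600$, the size of the industrial dataset in [1]. Theorem 5 forces expected error above $42\%$ on some noiseless depth-3 instance. This instance has three feature holders, whereas the experiments in [1] give all desensitized features to one user.

### 6.2 Limitations

The constant $\epsilon_*$ comes from a compactness argument, and we expect the resulting value to be far below practical budgets. At practical budgets, our guarantee is the explicit factor $1+\min\{1,\sqrt{\epsilon_{\max}}\}$. We do not know whether $\chi=1$ is valid for all budgets.

The matching upper bound concerns tree scoring as $n\to\infty$. We do not give an optimal boosting algorithm. Definition 1 also excludes protocols whose privacy relies on computational assumptions or on messages hidden from the adversary.

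## 7 Related Works

**Two-party privacy.** McGregor et al. [5] proved a $\tilde\Omega(\sqrt n)$ error bound for interactive inner products, which Haitner et al. [6] sharpened. We use the observation from [5] that posteriors are products of distributions satisfying (1). Chakraborty, Auddy and Cai [7] obtained minimax rates for two-server correlation estimation. Recent lower bounds treat vertical regression with a fresh sample block in each round [8], and noninteractive covariance estimation [9].

**More than two users.** Amorino and Gloter [10] obtained rates for joint moments when components are privatized sample by sample, with at most sequential interaction. Their effective sample size has order $n\prod_j\epsilon_j^2$. Kairouz, Oh and Viswanath [11] proved optimality of randomized response when each party holds one bit. Theorem 1 allows whole columns and unrestricted reuse of samples, and it identifies the leading constant at small budgets.

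**Techniques.** Our potential follows Burkholder's method of separately concave functions [12]. Bounding covariance through a noisy copy is in the spirit of Stam [13]. Appendix A.2 uses the zero-bias identity of Goldstein and Reinert [14]. The shift of correlation by common randomness in Appendix A.5 is adapted from Hadar et al. [15].

## 8 Conclusion

When a tree can span $L$ feature holders and the finite budgets are sufficiently small, randomized threshold bits followed by one round of corrections have the optimal asymptotic worst-case scoring error. At any budgets, further interaction can reduce that mean squared error by at most a factor of two.

## References

[1] X. Li, Y. Hu, W. Liu, H. Feng, L. Peng, Y. Hong, K. Ren, Z. Qin. OpBoost: A vertical federated tree boosting framework based on order-preserving desensitization. arXiv:2210.01318.

[2] Z. Tian et al. FederBoost: Private federated learning for GBDT. arXiv:2011.02796.

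[3] A. Roy Chowdhury, B. Ding, S. Jha, W. Liu, J. Zhou. Strengthening order preserving encryption with differential privacy. arXiv:2009.05679.

[4] Z. Xiang, B. Ding, X. He, J. Zhou. Linear and range counting under metric-based local differential privacy. arXiv:1909.11778.

[5] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[6] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. arXiv:2108.07664.

[7] A. Chakraborty, A. Auddy, T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. NeurIPS 2025.

[8] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

[9] Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.

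[10] C. Amorino, A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.

[11] P. Kairouz, S. Oh, P. Viswanath. Secure multi-party differential privacy. NeurIPS 2015.

[12] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. Annals of Probability, 1984.

[13] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.

[14] L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. Annals of Applied Probability, 1997.

[15] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

**Privacy.** A unit change in a feature flips exactly one threshold bit, so Step 1 uses the reduced budget. Given the output of Step 1, flipping one bit changes only its owner's sums in Step 2. Their $\ell_1$ sensitivity is bounded independently of $n$. Composition gives Definition 1.

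The Laplace noise has scale $O(n^{1/4})$. The polynomial $H$ has boundedly many coefficients, each of magnitude at most one. This noise therefore adds variance $O(n^{-3/2})$ to the estimate.

**Derivatives of a tree.** We may assume that no path repeats a test. At every sign vector,

$$\sum_{|J|=k}(\partial_Jh)^2\le\binom Lk. \tag{2}$$

This is clear for $L=0$. Otherwise, let the root test $b$, with subtrees $h_\pm$. If $b\notin J$, then $\partial_Jh=\partial_Jh_{\xi_b}$. If $b\in J$, then $\partial_Jh=\partial_{J\setminus b}(h_+-h_-)/2$. By induction and convexity, the two cases contribute at most $\binom{L-1}k$ and $\binom{L-1}{k-1}$.

**Variance.** Given $\xi$, the errors $\zeta_b=\hat\xi_b-\xi_b$ are independent and centered, with variances $q_b$. Multilinear expansion gives

$$T=\sum_J\Big(1-\sum_{b\in J}w_b\Big)\,\partial_JH(\xi)\prod_{b\in J}\zeta_b.$$

Hence $\mathbb E[T\mid\xi]=H(\xi)$. All feature bits have the same parameters, so orthogonality and (2) give

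$$\mathbb E[T^2\mid\xi]\le\sum_{J\subseteq\{0,\dots,L\}}\Big(1-\sum_{j\in J}w_j\Big)^2\prod_{j\in J}q_j
=\prod_j(1+q_j)\;\mathbb E\Big(1-\sum_{j\in\mathbf J}w_j\Big)^2.$$

Here $\mathbf J$ contains each $j$ independently with probability $q_j/(1+q_j)$. The last bracket has mean $1/(1+Q)$ and variance $Q/(1+Q)^2$, so its second moment is $1/(1+Q)$. The bound is thus $1/p$ evaluated at the reduced budgets, which converge to the original ones. ∎

With exact labels and all $w_b=0$, the same computation gives the bound $\kappa^{-2L}$ used in Section 6.1.

### A.2 A One-Sided Correlation Bound

**Lemma 6.** Let $u$ be a fixed unit vector, $\eta=\|u\|_\infty$ and $Z=\sum_su_sN_s$. Suppose that, conditionally on some $\sigma$-field, the $N_s$ are independent with mean zero and variance one, and each takes two values at distance at most $3.015$. Let $D\in[0,2]$ be any random variable with $\mathbb ED=\mathbb ED^2=d$. Then:

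1. $2(\mathbb E[ZD])_+^2\le(1+1.9\eta)\,d$.
2. There is an absolute constant $c\in(0,1)$ such that $\eta\le c$ implies $2(\mathbb E[ZD])_+^2\le(1-c)\,d$.

*Proof.* Define

$$M(a)=\int_0^\infty e^{-ar-r^2/2}\,dr,\qquad f(z)=|z|+M(|z|).$$

Since $M'(a)=aM(a)-1$, we have $zf(z)-f'(z)=z|z|$. Also $0\le f''(z)=M''(|z|)\le\sqrt{\pi/2}$.

Form $Z^{(s)}$ by replacing $N_s$ with a conditionally independent uniform point between its two values. Direct calculation for a two-valued variable gives the zero-bias identity

$$\mathbb E[Zf(Z)]=\sum_su_s^2\,\mathbb Ef'(Z^{(s)}).$$

Because $\mathbb E|Z^{(s)}-Z|\le1.5075\,\eta$,

$$2\,\mathbb EZ_+^2=1+\mathbb E[Z|Z|]\le1+1.5075\sqrt{\pi/2}\,\eta\le1+1.9\eta.$$

Since $D\ge0$, we have $\mathbb E[ZD]\le\mathbb E[Z_+D]$. Cauchy–Schwarz proves part 1.

If part 2 fails, there is a sequence with $\eta_k\to0$, $d_k>0$ and $\mathbb E[Z_kD_k]/\sqrt{d_k}\to1/\sqrt2$. Expanding the square and using the last display shows that

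$$\big\|D_k/\sqrt{d_k}-\sqrt2\,(Z_k)_+\big\|_2\to0. \tag{3}$$

By the Berry–Esseen theorem, applied conditionally, $Z_k$ converges in law to a standard Gaussian. It is uniformly integrable because $\mathbb EZ_k^2=1$. Taking means in (3) gives $\sqrt{d_k}\to1/\sqrt\pi$, so eventually $D_k/\sqrt{d_k}\le4$. But $\Pr[\sqrt2Z_k>5]$ has a positive limit, which contradicts (3). ∎

### A.3 Proof of Lemma 3

Set $\epsilon_*=c^2/4$, with $c$ from Lemma 6. If $\epsilon=\infty$, take $W=0$. Otherwise, put $\nu=1-\kappa^2=q\kappa^2$, $\Sigma=\operatorname{Cov}(X)$ and $\chi=\chi(\epsilon)$.

**Step 1: A noisy copy.** Given $X$, independently draw $Y_t\in\{\pm\sqrt{1+\nu}\}$ with mean $X_t$. Then $Y=X+\sqrt\nu N$, where the $N_t$ are conditionally independent with mean zero and variance one. The two values of $N_t$ differ by $2\sqrt{1+\cosh^2(\epsilon/2)}$, which is at most $3.015$ when $\epsilon\le1$.

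Let $C=\operatorname{Cov}(\mathbb E[N\mid Y])$. Conditional expectation explains at least as much covariance as linear regression, so

$$\nu(\Sigma+\nu I)^{-1}\preceq C\preceq I.$$

Thus $V=2I-4C$ has spectrum in $[-2,2)$. Define

$$r(\lambda)=\frac{2\lambda}{2-\lambda}=\lambda+\frac{\lambda^2}{2-\lambda}.$$

Since $r(V)=C^{-1}-2I$, inverting the bounds on $C$ gives

$$-I\preceq r(V)\preceq\Sigma/\nu-I. \tag{4}$$

Put $\phi=\min\{\chi,r\}$, $W=q\phi(V)$ and $G=R-W$. Since $R=\kappa^{-2}\alpha\alpha^\top+q(\Sigma/\nu-I)$, both matrix inequalities of the lemma follow from (4).

The row inequality is equivalent to

$$\psi(V)_{tt}\le2\chi V_{tt},\qquad\text{where }\psi(\lambda)=\phi(\lambda)^2-2\chi\phi(\lambda)+2\chi\lambda. \tag{5}$$

The value $\phi(\lambda)$ minimizes $z^2-2\chi z$ over $z\le r(\lambda)$. Comparing it with $z=\lambda$ and with $z=r(\lambda)$ gives

$$\psi(\lambda)\le\lambda^2,\qquad \psi(\lambda)\le\frac{2\lambda^2}{2-\lambda}\Big(\frac2{2-\lambda}-\chi\Big). \tag{6}$$

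**Step 2: A formula for one row.** Fix $t$. By (1), we can generate $X_t$ from $X_{-t}$ in two stages. First draw a sign $\sigma$ with mean $\mathbb E[X_t\mid X_{-t}]/\kappa$. Then draw $X_t$ with mean $\kappa\sigma$. Generate $Y$ afterwards.

Given $\sigma$, the pair $(X_t,Y_t)$ is independent of the other coordinates, and $Y_t$ has variance $2\nu$. Since $Y_t$ is two-valued, conditioning on it is linear regression. Hence

$$\mathbb E[N_t\mid Y,\sigma]=\frac{Y_t-\kappa\sigma}{2\sqrt\nu},\qquad
\mathbb E[N_t\mid Y]=\frac{Y_t-\kappa v}{2\sqrt\nu},\qquad v=\mathbb E[\sigma\mid Y].$$

Let $D=1-\sigma v\in[0,2]$. Then $\mathbb ED=\mathbb ED^2=\mathbb E(\sigma-v)^2$; call this number $d$.

The first conditional expectation above has second moment $1/2$, so Pythagoras gives $C_{tt}=1/2-d/(4q)$. Also $C_{st}=\mathbb E[N_s\,\mathbb E[N_t\mid Y]]$ and $\mathbb E[N_s\sigma]=0$. Therefore, for all $s$, including $s=t$,

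$$V_{tt}=\frac dq,\qquad V_{st}=\frac2{\sqrt q}\,\mathbb E[N_sv]=\frac2{\sqrt q}\,\mathbb E[(-\sigma N_s)D].$$

Let $\Pi$ be a spectral projection of $V$, and let $z=\Pi Ve_t$. If $z\ne0$, put $u=z/\|z\|$ and $Z=-\sigma\langle u,N\rangle$. Then $\|z\|=\langle u,Ve_t\rangle=2q^{-1/2}\,\mathbb E[ZD]$, so

$$\|z\|^2=\frac{4(\mathbb E[ZD])_+^2}{d}\,V_{tt}. \tag{7}$$

The bounds on $\|z\|$ below are trivial when $z=0$. Taking $\Pi=I$ and using Cauchy–Schwarz gives

$$(V^2)_{tt}\le4V_{tt}. \tag{8}$$

Together with (6), this proves (5) when $\epsilon\ge1$, since then $\chi=2$.

**Step 3: Large eigenvalues have spread-out eigenvectors.** Now assume $\epsilon<1$. Let $\Pi$ project onto the eigenvalues above some $\delta\in(0,1]$. By (4) and $V_{ss}\ge0$,

$$\frac{\delta^2}{2-\delta}\,\Pi_{ss}\le(r(V)-V)_{ss}\le\frac1\nu-1=\frac1q.$$

Since $u=\Pi u$, we have $|u_s|\le\sqrt{\Pi_{ss}}$. Also $q^{-1/2}=\sinh(\epsilon/2)\le0.522\,\epsilon$. Hence

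$$\eta:=\|u\|_\infty\le0.522\,\epsilon\,\frac{\sqrt{2-\delta}}\delta. \tag{9}$$

Lemma 6 applies to $Z$, conditioning on $(X,\sigma)$.

*Case $\epsilon_*<\epsilon<1$.* Here $\chi=1+\sqrt\epsilon$. Choose $\delta=2-2/\chi$, so that (6) gives $\psi\le0$ on $[-2,\delta]$. Since $(2-\delta)/\delta^2=\chi/(2\epsilon)\le1/\epsilon$, inequality (9) gives $1.9\eta\le\sqrt\epsilon$. By (6), (7) and Lemma 6(1),

$$\psi(V)_{tt}\le\|z\|^2\le2\chi V_{tt}.$$

*Case $\epsilon\le\epsilon_*$.* Here $\chi=1$. Choose $\delta=c/4$, so that (9) gives $\eta\le c$. For $\lambda\le\delta$, inequality (6) gives $\psi(\lambda)\le2\lambda^3/(2-\lambda)^2\le2\delta\lambda^2$. By (6), (7), (8) and Lemma 6(2),

$$\psi(V)_{tt}\le\|z\|^2+2\delta(V^2)_{tt}\le\big(2(1-c)+8\delta\big)V_{tt}=2V_{tt}.$$

This proves (5) in all cases. The row inequality forces $W_{tt}\ge0$, so $0\le G_{tt}=1-W_{tt}\le1$. ∎

### A.4 Proof of Theorem 4

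Write $\bar q_j=\chi(\epsilon_j)q_j$. For numbers $a^0,\dots,a^L$, let $a^{-j}$, $a^{-jl}$ and $a^{-ijl}$ denote their product with the listed users omitted.

**Step 1: Posteriors.** The likelihood of a transcript prefix factors over the users, so their inputs remain conditionally independent. Each posterior satisfies (1). The associated matrix $R^j$ is a martingale that starts at $I$ and changes only when user $j$ speaks.

**Step 2: Clipping levels.** Call a pair $(R,b)$, with $R$ symmetric and $b\in[0,1]^n$, *feasible for user $j$* if

$$\sum_{s:\,s\ne t}\big(|R_{st}|-\sqrt{b_sb_t}\big)_+^2\le2\bar q_j(1-b_t)\quad\text{for all }t. \tag{10}$$

The diagonal $g$ of the matrix $G$ in Lemma 3 is feasible, because $|G_{st}|\le\sqrt{g_sg_t}$.

For fixed $R$, the feasible vectors form a compact set. This set is closed under coordinatewise maxima, because raising the other coordinates only helps constraint $t$. Hence each posterior has a greatest feasible vector $b(R)$.

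The set of feasible pairs is also closed and convex. If $\mathbb ER'=R$, then $\mathbb Eb(R')$ is feasible for $R$, so $\mathbb Eb(R')\le b(R)$. Thus $b(R^j)$ is a coordinatewise supermartingale, starting at the all-ones vector.

We will use the following consequence of Cauchy–Schwarz and AM–GM twice. If matrices $F^j$ satisfy $\sum_{s:s\ne t}(F^j_{st})^2\le2\bar q_j(1-b^j_t)$, then

$$\sum_{s:\,s\ne t}|F^j_{st}F^l_{st}|\le\bar q_j(1-b^l_t)+\bar q_l(1-b^j_t). \tag{11}$$

**Step 3: A potential.** Take any feasible pairs $(R^j,b^j)$. For $s\ne t$, abbreviate

$$r^j=R^j_{st},\qquad \ell^j=\sqrt{b^j_sb^j_t},\qquad \omega_{jl}=\tfrac12\big(b_s^{-jl}+b_t^{-jl}\big)\ge\ell^{-jl}.$$

Define

$$B_{st}=\max_{|\gamma^j|\le\ell^j\ \forall j}\Big\{\prod_j\gamma^j+\sum_j(r^j-\gamma^j)\gamma^{-j}-\sum_{j<l}\omega_{jl}\,|r^j-\gamma^j|\,|r^l-\gamma^l|\Big\}$$

and, summing over ordered pairs $(s,t)$,

$$\Phi=\sum_{s\ne t}B_{st}+\sum_t\sum_j\bar q_j\Big(b_t^{-j}+\sum_{l\ne j}(1-b^l_t)\,b_t^{-jl}\Big). \tag{12}$$

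*Claim.* Replace user $i$'s pair by a random feasible pair $(R',b')$ with $\mathbb ER'=R^i$ and $\mathbb Eb'\le b^i$. Then $\Phi$ does not increase in expectation.

To prove this, collect the terms in the braces that involve $r^i$ or $\gamma^i$. They equal

$$r^iE_0+\gamma^iE_1-|r^i-\gamma^i|\,\Gamma,$$

where

$$E_0=\gamma^{-i},\qquad E_1=\sum_{l\ne i}(r^l-\gamma^l)\gamma^{-il},\qquad \Gamma=\sum_{l\ne i}\omega_{il}|r^l-\gamma^l|\ge|E_1|.$$

Because $\Gamma\ge|E_1|$, the point of $[-\ell^i,\ell^i]$ nearest to $r^i$ is optimal, whatever the other $\gamma^l$ are. The maximum is therefore attained by clipping every coordinate. In particular, the maximizing $\gamma^l$ for $l\ne i$ can be held fixed when user $i$'s pair changes.

With $F^j_{st}=(|r^j|-\ell^j)_+$, we obtain

$$B_{st}=\max_{|\gamma|\le\ell^i}\big\{r^iE_0+\gamma E_1-|r^i-\gamma|\Gamma\big\}-\sum_{\substack{j<l\\ j,l\ne i}}\omega_{jl}F^j_{st}F^l_{st},$$

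where $E_0,E_1,\Gamma$ do not depend on user $i$'s pair.

The first term is jointly concave in $(r^i,\ell^i)$, being a partial maximum of a concave function over a convex set. It is also nondecreasing in $\ell^i$. Since $\mathbb E\sqrt{b'_sb'_t}\le\ell^i$, it does not increase in expectation.

The second term is linear in $b^i$. Put $\Delta_t=b^i_t-\mathbb Eb'_t\ge0$. By symmetry in $s,t$ and by (11), its total expected increase is

$$\sum_t\Delta_t\sum_{\substack{j<l\\ j,l\ne i}}b_t^{-ijl}\sum_{s:\,s\ne t}F^j_{st}F^l_{st}
\ \le\ \sum_t\Delta_t\sum_{j\ne i}\bar q_j\sum_{l\ne i,j}(1-b_t^l)\,b_t^{-ijl}.$$

The last sum in (12) is affine in $b^i$. Differentiating it in $b^i_t$ shows that its expected decrease is exactly the right-hand side above. This proves the claim.

Initially all $B_{st}=0$ and $\Phi=n\sum_j\bar q_j$. Apply the claim at each message, using $b^j=b(R^j)$. After the last message, decompose $R^j=G^j+W^j$ by Lemma 3. Apply the claim again to lower each $b^j$, one user at a time, to the diagonal $g^j$ of $G^j$. The resulting potential satisfies

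$$\mathbb E\,\Phi_{\rm end}\le n\sum_j\bar q_j. \tag{13}$$

**Step 4: The final state.** Choose $\gamma^j=G^j_{st}$ in the definition of $B_{st}$. By (11), applied to the $W^j$, the subtracted terms sum to at most $\sum_t\sum_j\bar q_j\sum_{l\ne j}(1-g^l_t)g_t^{-jl}$. Since $\bar q_j\ge q_j$,

$$\Phi_{\rm end}\ge\sum_{s\ne t}\Big(\prod_jG^j_{st}+\sum_jW^j_{st}G^{-j}_{st}\Big)+\sum_t\sum_jq_j\,g_t^{-j}.$$

For $s=t$, the bracket is the probability of at most one failure in independent trials with success probabilities $g^j_t$. It is therefore at most one. Adding these diagonal terms gives

$$n+\Phi_{\rm end}\ge\sum_{s,t}\prod_jG^j_{st}+\sum_j\sum_{s,t}(W^j+q_jI)_{st}\,G^{-j}_{st}.$$

By the Schur product theorem, the sum of the entries of an entrywise product of positive semidefinite matrices is nonnegative. It is also monotone in each factor.

We may thus discard the terms with $j\ge1$ in the last sum. The remaining terms combine through $G^0+W^0+q_0I=\kappa_0^{-2}\,\mathbb E[X^0X^{0\top}\mid\tau]$. Replacing each $G^j$ with $j\ge1$ by the smaller matrix $\kappa_j^{-2}\alpha^j\alpha^{j\top}$ yields

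$$(n+\Phi_{\rm end})\prod_j\kappa_j^2\ \ge\ \mathbb E\Big[\Big(\sum_tX^0_t\prod_{j\ge1}\alpha^j_t\Big)^2\,\Big|\,\tau\Big].$$

The inner sum is $\mathbb E[S\mid\tau,X^0]$. Taking expectations and using (13) completes the proof. ∎

### A.5 Proof of Theorem 5

Identify the labels with $X^0$ and the $L$ feature bits with $X^1,\dots,X^L$. Under $P_\rho$, sample $t$ has density $1+\rho\prod_jX^j_t$ relative to the uniform distribution. Messages of users with constant data do not change any posterior.

Let $T$ be a bounded statistic computed by Party A, and put $m(\rho)=\mathbb E_\rho T$. Given the transcript and labels, Party A's coins are independent of the features, so Theorem 4 also applies to its full view.

Fix $\rho\in[0,1)$. We have

$$P_{\rho+u}=\rho P_1+(1-\rho)P_{u/(1-\rho)}.$$

Call a sample *free* if it comes from the second component. Differentiating at $u=0$ gives

$$m'(\rho)=\frac{\operatorname{Cov}(T,S_{\rm free})}{1-\rho},\qquad S_{\rm free}=\sum_{t\text{ free}}\prod_jX^j_t.$$

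Condition on the set of free samples and on the values of all the others. What remains is a protocol with the same budgets on independent uniform inputs. The expected number of free samples is $(1-\rho)n$. Theorem 4 and Cauchy–Schwarz therefore give

$$|m'(\rho)|\le\sqrt{\frac{\bar n\,\operatorname{Var}_\rho T}{1-|\rho|}}.$$

The same argument with $P_{-1}$ covers negative $\rho$. If $\operatorname{Var}_\rho T\le v^2$ for all $\rho$, then for $a\in(0,1]$,

$$m(a)-m(-a)\le4v\sqrt{\bar n}\,\big(1-\sqrt{1-a}\big)\le2v\sqrt{\bar n}\,(a+a^2). \tag{14}$$

**Scoring.** Clip the estimate to $[-1,1]$, and let $v^2$ be its worst mean squared error. Then $m(a)-m(-a)\ge2a-2v$. By (14),

$$1/v\le1/a+\sqrt{\bar n}\,(1+a).$$

Taking $a=\min\{1,\bar n^{-1/4}\}$ gives $1/v\le(1+\bar n^{1/4})^2$, which is part 1.

**Training.** For the output classifier $\hat h$, put $T=\mathbb E_x[\hat h(x)h^\oplus(x)]\in[-1,1]$. Its excess error under $P_{\pm a}$ is $a(1\mp T)/2$. By (14) with $v=1$, the average of the two expected excess errors is at least

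$$\frac a2\Big(1-\sqrt{\bar n}\,(a+a^2)\Big).$$

Taking $a=\min\{1,1/(4\sqrt{\bar n})\}$ proves part 2, and taking $a=1$ proves part 3. ∎
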